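# Exact conditions for linear temporal logic satisfaction and recurrence on right-invertible linear plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear temporal logic formula over arbitrary open regions in the output space of a controllable, observable, right-invertible linear plant with unconstrained input. We determine exactly the initial states from which the formula can be satisfied with bounded state and positive clearance, avoidance of unwanted regions included. Their existence is decided by a convex hull test on the strongly connected components of a graph built from the automaton and the regions. One output feedback succeeds from all these states: after a start-up phase, it runs a hybrid system whose accepting set is uniformly globally recurrent. For a feasible task in a bounded workspace, success depends on the initial output alone if and only if the plant has no zero in the open right half-plane. Two examples illustrate the conditions.

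## I. Introduction

Linear temporal logic (LTL) describes in which order a plant should visit some regions and when it should stay out of others. A formula can be converted into a Büchi automaton (BA) [2], and the interconnection of this automaton with a continuous-time plant is naturally a hybrid system [3].

A BA accepts a word when some run over it returns infinitely often to the accepting states. Bisoffi and Dimarogonas [1] linked this condition to recurrence for hybrid systems [4]. Their main result [1, Prop. 2] concerns a square, controllable, observable linear plant with no zero at the origin. It shows that switching among setpoints under output feedback makes the accepting set uniformly globally recurrent. The output may cross any region between two setpoints, so satisfaction of the formula rests on a further avoidance controller, whose existence is assumed. It is left open when avoidance and recurrence are compatible, and from which initial states.

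In this work we answer both questions for all controllable, observable, right-invertible plants with unconstrained input. We ask for a bounded state and a positive clearance from the region boundaries. The plant may be nonsquare and may have zeros anywhere, the origin included. The regions and the workspace are arbitrary open sets and need not contain any equilibrium output. The key step is an exact reduction: inside a strongly connected part of the specification, the regions act on the zero dynamics only through the convex hull of their union.

Hybrid avoidance controllers are available for neighborhoods of isolated points [5] and for a single integrator among ellipsoids [6]. Lyapunov-based approaches to LTL provide sufficient conditions [7], [8]. Completeness is known for discrete-time linear systems with suitably adapted regions [9], up to a robustness margin when the state space is subdivided [10], and for co-safe formulas when paths are planned in a flat output [11]. These results do not characterize the winning initial states of a continuous-time plant with zeros.

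The closest techniques come from constrained control and path following. For stabilization under one *convex* output constraint, the roles of right invertibility and of unstable zeros were identified in [12], [13]. Conic constraints are treated in [14], [15]. Using the timing along a prescribed path to control the zero dynamics goes back to [16], and convex hulls of paths appear in [17], [18]. A related hull condition governs the scheduling of constant-rate systems [19]. We build on these ideas, on geometric control [20], and on the fast-loop construction of relaxation and convex integration [21].

The main contribution is the exact set of winning initial states, with a necessary and sufficient feasibility test (Proposition 2), and one output feedback that achieves recurrence and satisfaction on that entire set (Proposition 3). As a second contribution, we characterize through the zeros when success is global, for a class of layouts that includes all bounded workspaces (Proposition 4). We also show that, for specifications in the graph form used here, the test is exact for no controllable plant outside the right-invertible class (Proposition 5).

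Section II collects preliminaries, and Section III turns the BA and the regions into a graph. Section IV contains the results and Section V the examples. Proofs are deferred to the appendix.

*Notation:* $\mathbb B(c,r)$ is the closed ball with center $c$ and radius $r$. The closure and the convex hull of $S$ are $\overline S$ and $\operatorname{conv}S$. The transpose, without conjugation, is $(\cdot)^\top$. The smooth functions with compact support in $(0,T)$ form $\mathscr D(0,T)$, the target space being clear from the context. Inputs are locally integrable.

## II. Preliminaries

We use hybrid systems
$$\mathcal H:\qquad \dot x=f(x),\ \ x\in\mathcal C,\qquad\quad x^+=g(x),\ \ x\in\mathcal D,$$
with solutions $\phi(t,j)$, maximality and completeness as in [3]. The hybrid basic conditions [3, Assumption 6.5] hold if $\mathcal C,\mathcal D$ are closed and $f,g$ are continuous on them.

**Definition 1** ([4]). A set $\mathcal O$ is *uniformly globally recurrent* (UGR) for $\mathcal H$ if flows do not escape in finite time and each compact set admits $T'>0$ with the following property. Every maximal solution from that set either has $t+j<T'$ throughout its domain, or meets $\mathcal O$ at some $(t,j)$ with $t+j\le T'$.

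We often use the following *correction argument*. For a controllable pair $(F,G)$, the map $w\mapsto\int_0^Te^{-Ft}Gw(t)\,dt$ on $\mathscr D(0,T)$ is onto, because a vector $a$ orthogonal to its range satisfies $a^\top e^{-Ft}G\equiv0$. The map therefore has a linear right inverse. A small error in this integral can thus be cancelled by a proportionally small input in $\mathscr D(0,T)$.

## III. Büchi automaton as a graph of cells

**Definition 2.** A *specification* is a finite digraph with initial and accepting vertices, in which each vertex carries an open subset of $\mathbb R^p$.

The problem of [1] takes this form as follows. Let $(S,S_0,O,\delta,S_{\rm f})$ be the BA of the formula, with states $S$, initial states $S_0$, observations $O$, transition map $\delta$ and accepting states $S_{\rm f}$. Let $Y_o$, $o\in O$, be disjoint nonempty open regions. Let $U_o\supset Y_o$ be the open set where the output may move while $o$ is served.

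To each pair $(s,o)$ we associate three vertices, carrying $U_o$, $Y_o$ and $U_o$, and the edges
$$(s,o,1)\to(s,o,2)\to(s,o,3)\to(s',o',1),\qquad s'\in\delta(s,o),\ o'\in O .$$
The vertices $(s,o,1)$ with $s\in S_0$ are initial, and the vertices $(s,o,2)$ with $s\in S_{\rm f}$ are accepting. The choice $U_o=\mathbb R^p$ gives the relaxed problem solved in [1]. For an open workspace $\Sigma$ containing the regions, the choice
$$U_o=\Sigma\setminus\bigcup_{o'\ne o}\overline{Y_{o'}}\tag{1}$$
adds the avoidance that is assumed there.

Given a specification, we split each vertex into one copy per connected component of its set. The copies are called *cells*, and they form an at most countable set $Q$. Each cell $q$ carries a nonempty, open, connected set $W_q$. Cells inherit the initial and accepting marks. They also inherit the edges, except that $q\to q'$ is deleted if $W_q\cap W_{q'}=\emptyset$.

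**Definition 3.** A continuous $y:[0,T]\to\mathbb R^p$ *follows* the walk $q_0\to\dots\to q_N$, $N\ge0$, if there are times $0=t_0<\dots<t_{N+1}=T$ with
$$y([t_j,t_{j+1}])\subset W_{q_j}\quad\text{for all }j .$$
It has *clearance* $\varepsilon>0$ if $\mathbb B(y(t),\varepsilon)\subset W_{q_j}$ for all $j$ and all $t\in[t_j,t_{j+1}]$. Both notions extend to $[0,\infty)$ and infinite walks, with $t_j\to\infty$. An output is *accepted from $q$* if it follows an infinite walk from $q$ with $q_j$ accepting for infinitely many $j$.

A path that follows a finite walk always has some clearance, by compactness. Under (1), an output accepted from an initial cell visits the regions in the order of a word accepted by the BA. While it serves one letter, it touches no other region.

From now on, a *component* is a strongly connected component $\mathcal Q$ of the graph of cells. Its *hull* is the open convex set
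$$\Omega_{\mathcal Q}:=\operatorname{conv}\bigcup_{q\in\mathcal Q}W_q .$$
A *chain* is a finite sequence $\mathcal Q_1,\dots,\mathcal Q_k$ of distinct components, each reachable from the preceding one.

**Definition 4.** Let $0<T\le\infty$. A bounded measurable $v:[0,T)\to\mathbb R^p$ is a *relaxed signal* along the chain $\mathcal Q_1,\dots,\mathcal Q_k$ if there are $0=\tau_0<\dots<\tau_k=T$ such that $v$ maps each bounded subset of $[\tau_{i-1},\tau_i)$ into a compact subset of $\Omega_{\mathcal Q_i}$.

A relaxed signal may jump and cross obstacles. It ignores the order of the cells inside a component.

## IV. Continuous-time plant and hybrid closed loop

The plant is
$$\dot\xi=A\xi+Bu,\qquad y=C\xi,\qquad \xi\in\mathbb R^\nu,\ u\in\mathbb R^m,\ y\in\mathbb R^p.\tag{2}$$

**Assumption 1.** The pair $(A,B)$ is controllable and the pair $(A,C)$ is observable. The plant is *right invertible*, that is, $\begin{bmatrix}A-\lambda I&B\\C&0\end{bmatrix}$ has rank $\nu+p$ for some $\lambda\in\mathbb C$.

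Right invertibility means that $C(\lambda I-A)^{-1}B$ has rank $p$ for all but finitely many $\lambda$. Assumption 4 of [1] asks in addition that $m=p$ and that the rank condition hold at $\lambda=0$.

A number $z\in\mathbb C$ is a *zero* with *direction* $\ell\in\mathbb C^p$ if, for some $\psi\in\mathbb C^\nu$ with $(\psi,\ell)\neq0$,
$$\psi^\top(A-zI)=\ell^\top C,\qquad \psi^\top B=0.\tag{3}$$
Controllability forces $\ell\ne0$. The equilibrium outputs form the subspace
$$E:=\{C\xi: A\xi\in\operatorname{im}B\},$$
which equals $\mathbb R^p$ exactly when $0$ is not a zero.

### A. Results for reachability along the graph

Let $\mathcal V\subset\mathbb R^\nu$ be the largest subspace with
$$B^\top\mathcal V=\{0\},\qquad A^\top\mathcal V\subset\mathcal V+\operatorname{im}C^\top.\tag{4}$$
Let the rows of $\Theta$ be a basis of $\mathcal V$. Then $\Theta B=0$ and $\Theta A=Z\Theta+\Gamma C$ for some matrices $Z,\Gamma$. Whatever the input, $\eta:=\Theta\xi$ obeys
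$$\dot\eta=Z\eta+\Gamma y.\tag{5}$$
The next facts are standard in geometric control [20].

**Lemma 1.** Under Assumption 1, $\begin{bmatrix}\Theta\\ C\end{bmatrix}$ has full row rank and $(Z,\Gamma)$ is controllable. The zeros are the eigenvalues $z$ of $Z$, and their directions are the vectors $\Gamma^\top a$ with $Z^\top a=za$, $a\ne0$.

We choose the basis so that $Z=\operatorname{diag}(Z_+,Z_-)$, where $Z_+$ has its spectrum in $\operatorname{Re}z>0$ and $Z_-$ in $\operatorname{Re}z\le0$. The blocks of $\Theta,\Gamma,\eta$ matching $Z_+$ are $\Theta_+,\Gamma_+,\eta_+$. Any block may have dimension zero.

Up to an arbitrarily small error, (5) and the endpoint values are the only restrictions on the output.

**Lemma 2.** Under Assumption 1, let $\xi_0,\xi_1\in\mathbb R^\nu$ and let $y^\circ$ be continuous on $[0,T]$ with $y^\circ(0)=C\xi_0$, $y^\circ(T)=C\xi_1$. Suppose that $y^\circ$ steers (5) from $\Theta\xi_0$ to $\Theta\xi_1$. Then, for each $\varepsilon>0$, some $u\in\mathscr D(0,T)$ steers (2) from $\xi_0$ to $\xi_1$ with $\max_t|y(t)-y^\circ(t)|<\varepsilon$.

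This leads to the reduction on which the main results rest.

**Proposition 1.** Under Assumption 1, let $0<T<\infty$, $C\xi_0\in W_q$ and $C\xi_1\in W_{q'}$. The following are equivalent.

(a) Some input steers (2) from $\xi_0$ to $\xi_1$ in time $T$, with an output that follows a walk from $q$ to $q'$.

(b) Some relaxed signal, along a chain with $q\in\mathcal Q_1$ and $q'\in\mathcal Q_k$, steers (5) from $\Theta\xi_0$ to $\Theta\xi_1$ in time $T$.

If (b) holds, the input can be taken in $\mathscr D(0,T)$. If moreover $\mathcal Q_k$ contains an edge, the walk can be taken with at least one edge.

### B. Logic and plant: winning set and recurrent set

**Definition 5.** The *winning set* $\mathcal X_q$ consists of the initial states for which some input keeps $\xi$ bounded and makes $y$ accepted from $q$ with positive clearance. The union of the sets $\mathcal X_q$ over the initial cells is $\mathcal X$.

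The input may be chosen with full knowledge of the initial state. Hence no controller of any kind meets these requirements outside $\mathcal X$.

**Definition 6.** A component $\mathcal Q$ is *balanced* if it contains an edge and an accepting cell, and
$$\Omega_{\mathcal Q}\cap E\ne\emptyset.\tag{6}$$
A *route* of $q$ is a chain with $q\in\mathcal Q_1$ and $\mathcal Q_k$ balanced.

For each balanced component we fix an equilibrium $(\xi_{\rm e},u_{\rm e})$ of (2) with $y_{\rm e}:=C\xi_{\rm e}\in\Omega_{\mathcal Q}$, and an accepting cell $q_{\rm h}\in\mathcal Q$. By Lemma 1, we can also fix a *home state* $\xi_{\rm h}$ with
$$\Theta\xi_{\rm h}=\Theta\xi_{\rm e},\qquad C\xi_{\rm h}\in W_{q_{\rm h}}.$$

**Lemma 3.** Under Assumption 1, for each balanced component and each $T>0$, (2) has a trajectory $(\xi^*,u^*)$ with $u^*\in\mathscr D(0,T)$ and $\xi^*(0)=\xi^*(T)=\xi_{\rm h}$, whose output follows a closed walk $q_{\rm h}=q_0\to\dots\to q_N=q_{\rm h}$ with $N\ge1$.

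Our first main result describes $\mathcal X_q$ through
$$M_q:=\Big\{-\int_0^\infty e^{-Z_+t}\,\Gamma_+v(t)\,dt\ :\ v\text{ is a relaxed signal on }[0,\infty)\text{ along a route of }q\Big\}.$$

**Proposition 2.** Under Assumption 1, for every specification and every cell $q$,
$$\mathcal X_q=\{\xi:\ C\xi\in W_q,\ \ \Theta_+\xi\in M_q\}.\tag{7}$$
In particular, $\mathcal X_q\neq\emptyset$ if and only if $q$ has a route. If $Q$ is finite and $0$ is not a zero, dropping the clearance from Definition 5 does not enlarge $\mathcal X_q$.

The zeros thus play three different roles. Those at the origin affect feasibility, through (6). Those in the open right half-plane restrict the initial state, through $M_q$. All others, including nonzero imaginary ones of any multiplicity, impose no restriction.

We now build the feedback. Fix $T>0$ and gains $K,L$ such that $A-BK$ and $A-LC$ are Hurwitz. For a balanced component, take the trajectory of Lemma 3 with its times $0=t_0<\dots<t_{N+1}=T$. We keep the observer-based scheme of [1] and replace its setpoints by this trajectory. The closed loop $\mathcal H$ has state $x=(i,\tau,\xi,\hat\xi)$, where $i\in\{0,\dots,N\}$. For $\tau\in[t_i,t_{i+1}]$ it flows with constant $i$ and
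$$\begin{aligned}&\dot\tau=1,\qquad\dot\xi=A\xi+Bu,\qquad \dot{\hat\xi}=A\hat\xi+Bu+L(y-C\hat\xi),\\ &u=u^*(\tau)-K(\hat\xi-\xi^*(\tau)).\end{aligned}\tag{8a}$$
For $\tau=t_{i+1}$ it jumps with unchanged $\xi,\hat\xi$ and
$$(i,\tau)^+=(i+1,\tau)\ \text{ if }i<N,\qquad (i,\tau)^+=(0,0)\ \text{ if }i=N.\tag{8b}$$
As in [1], we inflate the integer variable to obtain an open accepting set:
$$\mathcal O_{\rm H}:=\bigcup_{i':\ q_{i'}\text{ accepting}}\{x:\ |i-i'|<\tfrac13,\ C\xi\in W_{q_{i'}}\}.$$

A *start-up routine* precedes (8). It uses a countable table, whose $n$th entry consists of an open ball $\mathcal B_n\subset\mathbb R^\nu$, a balanced component, times $0<\theta_n<T_n$, and an input $u_n$ on $[0,T_n]$ that vanishes on $[0,\theta_n]$.

1. Apply $u=0$. For $t>0$ compute
$$\bar\xi(t):=\Big(\int_0^te^{A^\top\sigma}C^\top Ce^{A\sigma}d\sigma\Big)^{-1}\int_0^te^{A^\top\sigma}C^\top y(\sigma)\,d\sigma,\tag{9}$$
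and let $n$ be the least index with $\bar\xi(t)\in\mathcal B_n$.
2. When $t=\theta_n$, freeze $n$ and apply $u_n(t)$ until $t=T_n$.
3. Hand over to (8) for the $n$th component, with $(i,\tau,\hat\xi)=(0,0,\xi_{\rm h})$.

Our second main result is that this feedback attains the whole winning set.

**Proposition 3.** Let Assumption 1 hold, let $\mathcal X\ne\emptyset$ and let $T>0$.

(i) For each balanced component, (8) satisfies the hybrid basic conditions. Its maximal solutions are bounded and have domains unbounded in both $t$ and $j$. The set $\mathcal O_{\rm H}$ is UGR.

(ii) The set $\mathcal X$ is open, and there is a table with the following property. From every $\xi(0)\in\mathcal X$, the state and the input are bounded, and the output is accepted from an initial cell with positive clearance. After the hand-over, an accepting cell is visited every $T$ time units. The bounds, the clearance and an upper bound on the hand-over time are uniform on compact subsets of $\mathcal X$.

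(iii) Let $X\subset\mathcal X$ be compact. There are $\theta,\bar w>0$ and a finite part of the table such that, if the entry is selected at the fixed time $\theta$, the closed-loop properties in (ii) hold on $X$ for the perturbed plant $\dot\xi=A\xi+Bu+w_1$ with measurement $C\xi+w_2$. Here $w_1,w_2$ are any measurable signals bounded by $\bar w$.

### C. Global satisfaction and the role of right invertibility

The result of [1] is global in the plant state. We now determine when this property survives avoidance. Given a closed convex cone $\Lambda\subset\mathbb R^p$, call a zero $z$ *blocked* if $\operatorname{Re}z>0$ and it has a direction $\ell$ such that either

- $\ell^\top y=0$ for all $y\in\Lambda$, or
- $z$ and $\ell$ are real, and $\ell^\top y\ge0$ for all $y\in\Lambda$.

**Proposition 4.** Under Assumption 1, let $q$ be a cell with component $\mathcal Q$. Suppose that the sets of all cells lie in $\Lambda+\mathbb B(0,R)$ for some $R$, and that $\Omega_{\mathcal Q}+\Lambda\subset\Omega_{\mathcal Q}$. Then $\mathcal X_q=\{\xi:C\xi\in W_q\}$ if and only if $q$ has a route and no zero is blocked.

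In a bounded workspace we take $\Lambda=\{0\}$, and every zero in the open right half-plane is blocked. If $\Omega_{\mathcal Q}=\mathbb R^p$ we take $\Lambda=\mathbb R^p$, and no zero is blocked.

The setting of [1] falls in the second case, with $U_o=\mathbb R^p$ and $E=\mathbb R^p$. There, a route exists as soon as the BA accepts some word. Propositions 3 and 4 then give the global recurrence conclusion of [1, Prop. 2], for the feedback (8).

The class of plants in Assumption 1 cannot be enlarged by dropping right invertibility.

**Proposition 5.** Let $(A,B)$ be controllable and let (2) not be right invertible. Then there is a specification with an initial cell that has a route, but from which no output of (2) is accepted.

*Remark 1.* Suppose that the data are rational and each vertex set is given as a finite union of open polyhedra. The cells and edges then follow from pairwise intersection tests. If $\{y:H_ly<h_l\}$ are the nonempty polyhedra of a component, the hull formulation of [22] turns (6) into the feasibility of
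$$H_ly_l<\alpha_lh_l,\quad \alpha_l>0,\quad \sum_l\alpha_l=1,\quad \sum_ly_l=C\xi,\quad A\xi+Bu=0.$$
All weights can be taken positive because the polyhedra are open. Under Assumption 1, whether $\mathcal X\ne\emptyset$ is therefore decided in time polynomial in the size of this description, with no grid on the state space.

*Remark 2.* As in [1], no input bound is prescribed, and the inputs may be large. We claim no efficient computation of $M_q$ or of the table. The hybrid basic conditions are claimed for (8), and not for the start-up routine.

## V. Examples

We first take the task of [1, §V],
$$(\square\lozenge o_2)\wedge\square(o_2\Rightarrow\bigcirc o_3)\wedge(\square\lozenge o_2\Rightarrow\square\lozenge o_1),$$
which is satisfied by the word $o_2o_3(o_1o_2o_3)^\omega$. The workspace is the annular sector
$$\Sigma=\{y\in\mathbb R^2:1<|y|<2,\ |\arg y|<\beta/2\},\qquad 0<\beta<2\pi.$$
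The regions are three open discs with disjoint closures contained in $\Sigma$, and avoidance is imposed by (1). With a real parameter $z$, the plant is
$$\dot\eta=z\eta+y,\qquad \dot y=\eta+u,\qquad \eta,y,u\in\mathbb R^2.$$
It satisfies Assumption 1, with $Z=zI$ and $\Gamma=I$.

Each $U_o$ is connected and has convex hull $\operatorname{conv}\Sigma$. This is therefore the hull of every component with an edge, and of the component of the initial cell $q=(s_0,o_2,1)$. Proposition 2 gives the next table.

| Zero | $E$ | Winning set $\mathcal X_q$ |
|---|---|---|
| $z<0$ | $\mathbb R^2$ | $y\in U_{o_2}$ |
| $z=0$ | $\{0\}$ | $y\in U_{o_2}$ if $\beta>\pi$; empty if $\beta\le\pi$ |
| $z>0$ | $\mathbb R^2$ | $y\in U_{o_2}$ and $-z\eta\in\operatorname{conv}\Sigma$ |

For $z=0$ the workspace contains no equilibrium output, so no setpoint design applies. The task is nevertheless solved when $\beta>\pi$. For $z>0$ the plant meets the assumptions of [1]. Yet from $-z\eta(0)\notin\operatorname{conv}\Sigma$, no added avoidance controller can fulfil the task with bounded state.

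The second example shows why $M_q$ involves chains and not a single hull. Consider
$$\dot\eta_1=\eta_1+y,\qquad\dot\eta_2=2\eta_2+y,\qquad\dot y=\eta_1+\eta_2+u,$$
with $W_{q_1}=(-1,\infty)$, $W_{q_2}=(-\infty,1)$, edges $q_1\to q_2\to q_2$, and $q_2$ accepting. If the edge $q_2\to q_1$ is added, Proposition 4 shows that every state with $y>-1$ lies in $\mathcal X_{q_1}$.

Without that edge, let $v$ be a relaxed signal that switches at $\tau$. The weight $g(t)=e^{-2t}-e^{-\tau-t}$ is positive before $\tau$ and negative afterwards. So $\int_0^\infty gv\ge-\int_0^\infty|g|\ge-3/2$. By (7), a winning state must satisfy $e^{-\tau}\eta_1-\eta_2\ge-3/2$ for some $\tau$, which excludes $\eta=(0,2)$.

## VI. Conclusions

For controllable, observable, right-invertible plants with unconstrained input, we have found exactly the initial states from which an LTL task over open regions can be met with bounded state and positive clearance. Feasibility reduces to a convex hull test, and the unstable zeros determine the remaining restriction on the initial state. One output feedback achieves recurrence and avoidance on the whole winning set. Prescribed input bounds and adversarial choices in the specification are not covered.

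## Appendix

### Proof of Lemma 1

Let $G(\lambda)=C(\lambda I-A)^{-1}B$. From $(\lambda I-Z)\Theta=\Theta(\lambda I-A)+\Gamma C$ and $\Theta B=0$ we obtain
$$\Theta(\lambda I-A)^{-1}B=(\lambda I-Z)^{-1}\Gamma G(\lambda).$$
If $a^\top\Theta=c^\top C$, then $\big(a^\top(\lambda I-Z)^{-1}\Gamma-c^\top\big)G(\lambda)=0$. By right invertibility, the first factor vanishes for large $\lambda$. Letting $\lambda\to\infty$ gives $c=0$, and then $a=0$. This proves the rank claim.

If $Z^\top a=za$ with $a\ne0$, then $\psi=\Theta^\top a\neq0$ and $\ell=\Gamma^\top a$ satisfy (3). Since directions are nonzero, $(Z,\Gamma)$ passes the eigenvector test for controllability.

Conversely, let (3) hold. The span of $\operatorname{Re}\psi$ and $\operatorname{Im}\psi$ satisfies (4), so $\psi=\Theta^\top a$ for some $a$. Then (3) reads $a^\top(Z-zI)\Theta+(a^\top\Gamma-\ell^\top)C=0$. The rank claim gives $Z^\top a=za$ and $\ell=\Gamma^\top a$, so $a\ne0$. ∎

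### Proof of Lemma 2

The free motion from $\xi_0$ satisfies (5). After subtracting it, we may assume $\xi_0=0$. Let $\mathcal L\subset C([0,T],\mathbb R^p)\times\mathbb R^\nu$ be the subspace of pairs $(y,\xi(T))$ produced from the origin by inputs in $\mathscr D(0,T)$. It suffices to show that $(y^\circ,\xi_1)\in\overline{\mathcal L}$, since the correction argument for $(A,B)$ then removes the error in $\xi(T)$.

By the Hahn–Banach and Riesz theorems, consider a finite vector measure $\mu$ and a vector $c$ such that the functional
$$J(y,\xi):=\int_{[0,T]}y^\top d\mu+c^\top\xi$$
vanishes on $\mathcal L$. We must show that $J(y^\circ,\xi_1)=0$. All pairs involved satisfy $y(0)=0$ and $y(T)=C\xi$. We may therefore delete an atom of $\mu$ at $0$ and absorb an atom at $T$ into $c$.

Define
$$\psi(t):=e^{A^\top(T-t)}c+\int_{(t,T]}e^{A^\top(\sigma-t)}C^\top d\mu(\sigma).$$
This function is right-continuous and tends to $c$ as $t\to T$. By Fubini's theorem, $J$ equals $\int_0^T\psi^\top Bu\,dt$ on $\mathcal L$. Hence, as distributions on $(0,T)$,
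$$B^\top\psi=0,\qquad\dot\psi=-A^\top\psi-C^\top\mu.\tag{10}$$

The vectors $\int\varphi\psi\,dt$, for scalar $\varphi\in\mathscr D(0,T)$, form a subspace annihilated by $B^\top$. This subspace satisfies (4), because (10) gives
$$A^\top\!\int\varphi\psi\,dt=\int\dot\varphi\,\psi\,dt-C^\top\!\int\varphi\,d\mu .$$
It is thus contained in $\mathcal V$. So $\psi(t)\in\mathcal V$ almost everywhere, and then everywhere by one-sided continuity.

Writing $\psi=\Theta^\top a$ in (10) yields
$$\Theta^\top(\dot a+Z^\top a)+C^\top(\Gamma^\top a+\mu)=0 .$$
By Lemma 1, both brackets vanish. Thus $a(t)=e^{Z^\top(T-t)}a(T)$, $d\mu=-\Gamma^\top a\,dt$ and $c=\Theta^\top a(T)$. It follows that
$$J(y^\circ,\xi_1)=a(T)^\top\Big(\Theta\xi_1-\int_0^Te^{Z(T-t)}\Gamma y^\circ(t)\,dt\Big)=0.\qquad∎$$

### Proof of Proposition 1

If (a) holds, the output itself is a relaxed signal along the components met by the walk. Then (5) gives (b).

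Assume (b), with signal $v$ and times $\tau_i$. Call $(r,y)$ a *configuration* if $r$ is a cell and $y\in W_r$. The sets $W_r$ are path connected and overlap along edges. Hence, for any walk from $r$ to $r'$, any two configurations $(r,y)$ and $(r',y')$ are joined by a path that follows this walk. Such paths can be concatenated, rescaled in time and paused, with no loss of clearance.

*Finitely many paths.* On $[\tau_{i-1},\tau_i)$, the signal $v$ stays in a compact subset of $\Omega_{\mathcal Q_i}$. Cover this subset by finitely many simplices inside $\Omega_{\mathcal Q_i}$, and write their vertices as convex combinations of points of the cells. We obtain a finite set $F_i$ of configurations, with cells in $\mathcal Q_i$, such that $v$ stays in the convex hull of the points of $F_i$.

Fix a closed path, the $i$th *tour*, through all configurations in $F_i$. Let it use an edge if $\mathcal Q_i$ has one. Fix also connecting paths from $(q,C\xi_0)$ to the start of the first tour, between the starts of consecutive tours, and from the start of the last tour to $(q',C\xi_1)$. These finitely many paths have a common clearance $\varepsilon>0$. They and $v$ are bounded by some $b$.

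*Approximation.* For $n\ge2$, divide each $[\tau_{i-1},\tau_i]$ into $n$ equal pieces. On each piece, the mean of $v$ is a convex combination of the points of $F_i$. Let $y_n$ run through the $i$th tour once per piece. It moves during a fraction $1/n$ of the piece, and for the remaining time it pauses at the points of $F_i$ in proportion to the weights. Each connecting path is included in the moving fraction of an adjacent piece.

Then $y_n$ follows a walk from $q$ to $q'$ with clearance $\varepsilon$, and it joins $C\xi_0$ to $C\xi_1$. On each piece, the means of $y_n$ and $v$ differ by at most $2b/n$. Hence
$$\sup_{t\le T}\Big|\int_0^t(y_n-v)\,d\sigma\Big|\le\frac{4bT}{n}.$$
Integration by parts gives $\int_0^Te^{-Zt}\Gamma(y_n-v)\,dt\to0$.

*Exact steering.* For large $n$, the correction argument for $(Z,\Gamma)$ provides $w\in\mathscr D(0,T)$ with $|w|<\varepsilon/2$ such that $y^\circ=y_n+w$ steers (5) from $\Theta\xi_0$ to $\Theta\xi_1$. Apply Lemma 2 with tolerance $\varepsilon/2$. The resulting output stays within $\varepsilon$ of $y_n$, so it follows the same walk. ∎

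### Proof of Lemma 3

We have $Z\Theta\xi_{\rm h}+\Gamma y_{\rm e}=\Theta(A\xi_{\rm e}+Bu_{\rm e})=0$. So the relaxed signal $v\equiv y_{\rm e}$ holds (5) at $\Theta\xi_{\rm h}$. Apply Proposition 1 with $\xi_0=\xi_1=\xi_{\rm h}$ and $q=q'=q_{\rm h}$. ∎

### Proof of Proposition 2

*Necessity.* Let $\xi$ be bounded and let $y$ be accepted from $q$ with clearance $\varepsilon$. The cells of one vertex are disjoint, so only finitely many cells contain a ball of radius $\varepsilon$ centered in the bounded range of $y$. The walk thus visits finitely many cells. It passes through a chain and, from some time $\tau$ on, remains in a component $\mathcal Q_k$ that contains an edge and an accepting cell.

For $t\ge\tau$, the output lies in the convex set $\Omega':=\{y:\mathbb B(y,\varepsilon)\subset\Omega_{\mathcal Q_k}\}$, whose closure is contained in $\Omega_{\mathcal Q_k}$. The means $\xi_h,u_h$ of $\xi,u$ over $[\tau,\tau+h]$ satisfy
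$$A\xi_h+Bu_h=\frac{\xi(\tau+h)-\xi(\tau)}{h}\to0\qquad(h\to\infty).$$
Any limit point $\xi_\infty$ of these state means has $A\xi_\infty\in\operatorname{im}B$ and $C\xi_\infty\in\overline{\Omega'}$. So $\mathcal Q_k$ is balanced, and $y$ is a relaxed signal along a route. If $Q$ is finite and $E=\mathbb R^p$, this conclusion needs no clearance.

Finally, (5) gives $e^{-Z_+t}\eta_+(t)=\eta_+(0)+\int_0^te^{-Z_+\sigma}\Gamma_+y\,d\sigma$. The left side tends to zero because $\eta_+$ is bounded. Hence $\Theta_+\xi(0)\in M_q$.

*Sufficiency.* Let $C\xi_0\in W_q$, and let $v$ be a relaxed signal along a route with
$$\Theta_+\xi_0=-\int_0^\infty e^{-Z_+t}\Gamma_+v\,dt.\tag{11}$$
Let $y_{\rm e},\xi_{\rm e},\xi_{\rm h},q_{\rm h}$ be the data of the last component $\mathcal Q_k$. We steer the plant to $\xi_{\rm h}$ in three steps.

*Step 1: unstable zeros.* Fix a finite $\tau'\in(0,\tau_1)$. Replace $v$ by $y_{\rm e}$ after a time $T_1>\max\{\tau',\tau_{k-1}\}$. The resulting error in (11) tends to zero as $T_1\to\infty$. On $[0,\tau']$, the signal stays in a compact subset of $\Omega_{\mathcal Q_1}$. So, for large $T_1$, the correction argument for $(Z_+,\Gamma_+)$ on $[0,\tau']$ restores (11) and leaves $v$ a relaxed signal.

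Let $\eta$ solve (5) from $\Theta\xi_0$ under this $v$. By (11),
$$\eta_+(T_1)=-Z_+^{-1}\Gamma_+y_{\rm e}=\Theta_+\xi_{\rm e}.$$
Thus the first block of $d:=\eta(T_1)-\Theta\xi_{\rm e}$ is zero.

*Step 2: the other zeros.* Choose $\varepsilon>0$ with $\mathbb B(y_{\rm e},\varepsilon)\subset\Omega_{\mathcal Q_k}$. We show that $\dot x=Zx+\Gamma w$ can be steered from $d$ to $0$ in finite time with $|w|\le\varepsilon$. This is the classical argument for bounded controls [23, §3.6].

The states that can be so steered form the convex set of vectors $-\int_0^\infty e^{-Zt}\Gamma w\,dt$, where $w$ has compact support and $|w|\le\varepsilon$. If $d$ were outside this set, separation would give $a\neq0$ with
$$a^\top d\ \ge\ \varepsilon\int_0^\infty|\Gamma^\top e^{-Z^\top t}a|\,dt\ >\ 0 .$$
An integrable exponential polynomial tends to zero with all its derivatives. Controllability of $(Z,\Gamma)$ then gives $e^{-Z^\top t}a\to0$. So the second block of $a$ is zero and $a^\top d=0$, a contradiction.

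*Step 3: return to the plant.* Use $v$ on $[0,T_1)$ and then $y_{\rm e}+w$. This relaxed signal steers (5) from $\Theta\xi_0$ to $\Theta\xi_{\rm h}$ in some finite time $T'$. By Proposition 1, an input in $\mathscr D(0,T')$ steers (2) from $\xi_0$ to $\xi_{\rm h}$ along a walk from $q$ to $q_{\rm h}$. Repeating the trajectory of Lemma 3 forever shows that $\xi_0\in\mathcal X_q$. This proves (7).

Every route carries a piecewise constant relaxed signal, so $M_q\ne\emptyset$ exactly when $q$ has a route. By Lemma 1, $C\xi$ and $\Theta_+\xi$ can be assigned independently. This proves the claim on nonemptiness. ∎

### Proof of Proposition 3

*Item (i).* The flow and jump sets are closed, and the maps are continuous on them. The flow is affine in $(\xi,\hat\xi)$ with bounded forcing, and the timer produces $N+1$ jumps per period $T$. So flows do not escape, and maximal solutions have domains unbounded in $t$ and $j$.

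The error $e:=(\xi-\xi^*(\tau),\,\xi-\hat\xi)$ does not change at jumps, since $\xi^*(T)=\xi^*(0)$. Including the perturbations for later use, it flows according to
$$\dot e=\begin{bmatrix}A-BK&BK\\0&A-LC\end{bmatrix}e+\begin{bmatrix}w_1\\w_1-Lw_2\end{bmatrix}.\tag{12}$$
The matrix is Hurwitz, so solutions are bounded.

Let $\varepsilon$ be a clearance of $C\xi^*$. For a compact set of initial conditions and $w_1=w_2=0$, there is $t'$ after which $|C\xi-C\xi^*(\tau)|\le\varepsilon/2$. At some time in $[t',t'+T]$ we have $i=0$, and the solution is then in $\mathcal O_{\rm H}$. By that time $j\le(N+1)(t'/T+3)$. Hence $\mathcal O_{\rm H}$ is UGR.

*Item (ii).* By (12), each balanced component has a number $\rho>0$ with the following property. If $|\xi-\xi_{\rm h}|\le\rho$ at the hand-over and $|w_1|,|w_2|\le\rho$, then $|C\xi-C\xi^*(\tau)|\le\varepsilon/2$ from then on. The output then follows the closed walk of Lemma 3 repeatedly, with clearance $\varepsilon/2$.

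For each $\xi'\in\mathcal X$, Step 3 of the previous proof gives an input $u'\in\mathscr D(0,T')$ that leads from $\xi'$ to a home state, along a walk from an initial cell. By continuous dependence, there is $r'>0$ such that, whenever $|\xi(0)-\xi'|<2r'$ and $|w_1|\le r'$, the input $u'$

- makes the output follow the same walk with half the original clearance, and
- brings the state within $\rho$ of the home state.

Continuing with (8) shows that all these initial states are in $\mathcal X$. So $\mathcal X$ is open.

The open balls with centers $\xi'$ and radii $r'$ cover $\mathcal X$. Take a countable subcover $\mathcal B_n$, with centers $\xi_n$ and radii $r_n$, and enter the associated data in the table. Each $u_n$ vanishes near $0$, which provides $\theta_n$.

While $u=0$, observability gives $\bar\xi(t)=\xi(0)$ for all $t>0$. The routine therefore selects the least $n$ with $\xi(0)\in\mathcal B_n$, and the applied input equals $u_n$ on all of $[0,T_n]$. The stated properties follow. They are uniform on a compact subset of $\mathcal X$ because finitely many balls cover it, so only finitely many indices can be selected.

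*Item (iii).* Choose $\bar n$ such that $\mathcal B_1,\dots,\mathcal B_{\bar n}$ cover $X$. Their union contains a uniform neighborhood of $X$. Put $\theta:=\min_{n\le\bar n}\theta_n$.

When (9) is evaluated with the perturbed measurement, $|\bar\xi(\theta)-\xi(0)|\le c\bar w$ for a constant $c$. For small $\bar w$, the estimate therefore lies in some $\mathcal B_n$ with $n\le\bar n$, and $|\xi(0)-\xi_n|<2r_n$ for every such $n$. Take $\bar w$ also below the finitely many numbers $r_n$ and $\rho$ involved. The argument of item (ii) then applies. ∎

### Proof of Proposition 4

*Necessity.* A route is necessary by Proposition 2. Let $z$ be blocked, with $\psi,\ell$ as in (3), and take $\psi$ real if $z$ and $\ell$ are real. Then $\chi:=\psi^\top\xi$ satisfies $\dot\chi=z\chi+\ell^\top y$. Put $c:=R|\ell|$.

If $\ell^\top$ vanishes on $\Lambda$, then $|\ell^\top y|\le c$ in all cells. So $\chi$ is unbounded when $|\chi(0)|>c/\operatorname{Re}z$. In the other case, $\ell^\top y\ge-c$ in all cells, and $\chi$ is unbounded when $\chi(0)>c/z$. Since $\psi=\Theta^\top a$ with $a\ne0$, Lemma 1 provides such initial states with any prescribed output.

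*Sufficiency.* By (7), it is enough to show that $M_q$ is the whole space. We follow the cone argument used for positive controls [14]. Consider the convex cone
$$\mathcal P:=\Big\{\int_0^\infty e^{-Z_+t}\Gamma_+w\,dt:\ w\text{ continuous, compactly supported, with values in }\Lambda\Big\}.$$
Its dual cone is
$$\mathcal N=\{a:\ a^\top e^{-Z_+t}\Gamma_+y\ge0\ \text{ for all }t\ge0,\ y\in\Lambda\}.$$
The cone $\mathcal N$ is closed, convex and invariant under $e^{-Z_+^\top t}$ for $t\ge0$. It is therefore invariant under $H:=(Z_+^\top)^{-1}=\int_0^\infty e^{-Z_+^\top t}dt$.

Suppose that $\mathcal N\neq\{0\}$. If the invariant subspace $\mathcal N\cap(-\mathcal N)$ is nonzero, its complexification contains an eigenvector $a$ of $Z_+^\top$. The direction $\ell=\Gamma_+^\top a$ then vanishes on $\Lambda$. Otherwise $\mathcal N$ is pointed and has a compact convex base. Brouwer's theorem, applied to $H$ followed by rescaling onto the base, gives a real eigenvector $a\in\mathcal N$. Its direction is nonnegative on $\Lambda$. In both cases a zero is blocked, contrary to the hypothesis.

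Hence $\mathcal N=\{0\}$, and the convex cone $\mathcal P$ is the whole space. Finitely many signals $w$ generate it, and their supports lie in some $[0,T']$. Take a piecewise constant relaxed signal $v$ along a route of $q$, with $\tau_1>T'$. Since $\Omega_{\mathcal Q}+\Lambda\subset\Omega_{\mathcal Q}$, adding any nonnegative combination of these signals to $v$ gives another relaxed signal. So $M_q$ is the whole space. ∎

### Proof of Proposition 5

Without right invertibility, there are real polynomial vectors $(\psi(\lambda),\ell(\lambda))\ne0$ with
$$\psi(\lambda)^\top(A-\lambda I)=\ell(\lambda)^\top C,\qquad \psi(\lambda)^\top B=0 .$$
After dividing by a power of $\lambda$, we have $(\psi(0),\ell(0))\ne0$. Controllability then gives $\ell(0)\ne0$. Write $\ell(\lambda)=\sum_{i=0}^d\ell_i\lambda^i$ with $\ell_d\ne0$. Applying $\psi(d/dt)^\top$ to (2) shows that every output satisfies, as a distribution,
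$$\sum_{i=0}^d\ell_i^\top y^{(i)}=0.\tag{13}$$

Choose an open ball $U$ on which $\ell_0^\top y\ge1$, and suppose that $y([0,T])\subset U$ with $T>0$. Fix a nonnegative $\varphi\in\mathscr D(0,1)$ with integral one. Testing (13) against $\varphi(t/T)/T$ gives $1\le\sum_{i=1}^dc_iT^{-i}$, with constants independent of the trajectory. This is impossible if $d=0$. Otherwise it implies $T\le T^*$ for a constant $T^*$.

Integrating (13) $d$ times gives $\ell_d^\top y=P+r$ on $[0,T]$. Here $P$ is a polynomial of degree less than $d$, and $r$ is a fixed linear combination of iterated integrals of $y$. Since $y\in U$ and $T\le T^*$, both $r$ and $\dot r$ are bounded independently of the trajectory. Hence $P$ is bounded on $[0,T]$ in the same way, and it has at most $d$ monotone pieces. The total variation of $\ell_d^\top y$ on $[0,T]$ is therefore at most a constant $V^*$.

Choose open balls $U',U''\subset U$ on which the ranges of $\ell_d^\top y$ are at distance $\gamma>0$. Let the specification be a directed path carrying
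$$U',\,U,\,U'',\,U,\,U',\,\dots,$$
with more than $V^*/\gamma$ passages between $U'$ and $U''$. Make its first vertex initial, and append an accepting vertex with a self-loop that carries $\mathbb R^p$. The last component is balanced, so the initial cell has a route. An accepted output would have variation greater than $V^*$ while staying in $U$, which is impossible. ∎
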